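\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\pr}{\mathrm{P}}
\DeclareMathOperator{\bdiag}{bdiag}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tsp}{\mathrm{\scriptscriptstyle T}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}

\title{Short proofs for uniform inference in\\ Gaussian linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Ekvall and Bottai showed that, in a Gaussian linear mixed model with a
  full-rank fixed effects design, unit linear combinations of the standardized
  score are asymptotically normal if a ratio of spectral to Frobenius norms
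  tends to zero. We derive this theorem, and the accompanying finite-sample
  density bound, from one differential equation for the characteristic
  function. Known and unknown fixed effects are treated together, no normal
  approximation theorem is imported, and the density bound improves. We also
  prove their bounds on the norm ratio. For independent clusters, under their
  conditions on cluster sizes and design eigenvalues, a direct comparison of
  clusters removes the dependence of the bound on the parameter. For balanced
  crossed random effects with a constant mean, a few lines give their first
  bound and a sharper version of the second.
\end{abstract}

\section{Introduction} \label{sec:intro}

Confidence regions for covariance parameters in mixed models are hard to
calibrate when variances are close to zero or correlations close to $\pm 1$.
\citet{ekvall2025uniform} showed that the score standardized by expected
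information can remain nearly normal at such points. The purpose of this paper
is to give a short and self-contained proof.

Consider responses $Y \in \R{n}$ with
\begin{equation} \label{eq:model}
  Y = X\beta + ZU + E,
\end{equation}
where $X \in \R{n\times p}$ and $Z \in \R{n \times q}$ are fixed, $X$ has full
column rank, and $U \sim \rN\{0, \Psi(\psi)\}$ is independent of
$E \sim \rN(0, \psi_r I_n)$. The covariance matrix $\Sigma(\psi)$ of $Y$ is
assumed linear in $\psi \in \R{r}$. Let $a(v, \psi)$ be the spectral norm of
$\Sigma(\psi)^{-1/2}\Sigma(v)\Sigma(\psi)^{-1/2}$ divided by its Frobenius norm.
The main theorem of \citet[Theorem 2]{ekvall2025uniform} says that every unit
linear combination of the standardized score is asymptotically standard normal
along any sequence of models and parameters with
$\sup_{v \neq 0} a(v, \psi) \to 0$. Their Lemmas 4 and 5 give a finite-sample
version for known $\beta$, and their Theorems 3 and 4 bound $a(v,\psi)$ for
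independent clusters and for crossed random effects. We prove all of these
results at full strength, and keep the numbers 2--4 for the theorems.

There are three simplifications. First, the original density bound builds on a
separate approximation theorem for quadratic forms \citep{zhang2025fast}. Here it
comes from integrating a first-order differential equation, without series
expansions or truncation. Second, unknown $\beta$ is not covered by the original
density bound and needs a further argument. Here it adds one term to the
differential equation, and asymptotic normality follows in both cases by solving
that equation. Third, the original treatment of clusters separates $v$ from
$\psi$ using the condition number of $\Sigma(\psi)$, which costs a factor that
is unbounded on the parameter set. We instead compare every cluster with the one
that contributes least, and no such factor appears. The original proofs are in a
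supplement that we have not examined, so these comparisons are with the arguments
as described in the main text of that paper.

The tools are not new. Asymptotic normality of quadratic forms with no dominant
eigenvalue is classical; see \citet{jiang1996reml} for mixed models, and
\citet{zhang2025fast} for an argument using Lyapunov's theorem near the boundary.
Comparing a characteristic function with the solution of $f'(t) = -tf(t)$ is the
variant of Stein's method due to \citet{tikhomirov1980}, which \citet{arras2016}
developed for the second Wiener chaos. Uniform density approximations for
chi-squared mixtures and Gaussian chaoses are given by \citet{zhang2005},
\citet{hu2014} and \citet{ebina2025}. The closest later work we know of is by
\citet{shedden2026score}, who use the same condition on $a(v, \psi)$ to handle
nuisance parameters. Their Proposition 3 gives a parameter-free bound for
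clusters that all have the same design, whereas Theorem \ref{thm:indep} allows
different designs and sizes. For crossed random effects we start, as do
\citet{ekvall2025uniform}, from the spectral decomposition of $\Sigma(\psi)$, and
we claim no new method there.

\section{Background on inference near the boundary} \label{sec:boundary}

Limits along sequences of parameters matter because they give uniform coverage.
Suppose $r$ and the parameter set $\mathbb{P}$ are fixed, $W_n(\psi) \in \R{r}$
is a statistic, and
$\mathbb{C}_n(\alpha) = \{\psi \in \mathbb{P}: \Vert W_n(\psi)\Vert^2 \leq
c_{r, 1-\alpha}\}$, where $c_{r, 1-\alpha}$ is the $(1-\alpha)$th quantile of
$\chi^2_r$ and $\alpha \in (0,1)$. If $u^\tsp W_n(\psi_n) \to \rN(0, 1)$ under
$\psi_n$, for every unit vector $u$ and every sequence $(\psi_n)$ in
$\mathbb{P}$, then
\begin{equation} \label{eq:cover}
  \sup_{\psi \in \mathbb{P}}
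  \vert \pr_\psi\{\psi \in \mathbb{C}_n(\alpha)\} - (1 - \alpha)\vert \to 0.
\end{equation}
Indeed, choose $\psi_n$ to attain the supremum within $1/n$, and note that
$\Vert W_n(\psi_n)\Vert^2 \to \chi^2_r$ by the Cram\'er--Wold device. This
reduction is standard \citep{mikusheva2007uniform, ekvall2025uniform}, and we use
it only to draw consequences from the theorems.

\section{Model and test-statistic} \label{sec:model}

For known symmetric $H_1, \dots, H_{r-1}$ and any $v \in \R{r}$, put
$\Psi(v) = \sum_{j < r} v_j H_j$ and $\Sigma(v) = Z\Psi(v)Z^\tsp + v_r I_n$. The
set $\mathbb{P}$ consists of the $\psi$ for which $\Psi(\psi)$ is positive
semi-definite and $\psi_r > 0$. Write $\theta = (\beta, \psi)$ and
$\Sigma = \Sigma(\psi)$, so that $Y \sim \rN(X\beta, \Sigma)$. Known $\beta = 0$
is included as the case $p = 0$. Define
\[
  A(v, \psi) = \Sigma^{-1/2}\Sigma(v)\Sigma^{-1/2}, \quad
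  a(v, \psi) = \frac{\Vert A(v, \psi)\Vert}{\Vert A(v, \psi)\Vert_F}, \quad
  \bar{a}(\psi) = \sup_{v \neq 0} a(v, \psi),
\]
where $\Vert\cdot\Vert$ is the spectral or Euclidean norm, $\Vert\cdot\Vert_F$ is
the Frobenius norm, and $a(v, \psi) = 1$ if $A(v, \psi) = 0$. These quantities do
not involve $X$, and $a(v, \psi)$ is unchanged by rescaling $v$.

Let $S(\theta)$ be the gradient of the log-likelihood
$-\{\log\vert\Sigma\vert + (Y - X\beta)^\tsp\Sigma^{-1}(Y - X\beta)\}/2$, and let
$\mathcal{I}(\theta)$ be its covariance matrix. All distributions are computed
under $\theta$, so $R = \Sigma^{-1/2}(Y - X\beta) \sim \rN(0, I_n)$.
Differentiating in the direction $w = (\gamma, v) \in \R{p}\times\R{r}$ gives
\[
  w^\tsp S(\theta) = b^\tsp R + \{R^\tsp A(v, \psi) R - \tr A(v, \psi)\}/2,
  \quad b = \Sigma^{-1/2}X\gamma.
\]
Take coordinates in an orthonormal eigenbasis of $A(v, \psi)$, with eigenvalues
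$\lambda_1, \dots, \lambda_n$. The coordinates $R_k$ are again independent and
standard normal, and
\begin{equation} \label{eq:form}
  w^\tsp S(\theta) = \sum_{k = 1}^n \{b_k R_k + \lambda_k(R_k^2 - 1)/2\}, \quad
  w^\tsp \mathcal{I}(\theta) w = \sum_{k = 1}^n (b_k^2 + \lambda_k^2/2).
\end{equation}
In particular, $\mathcal{I}(\theta)$ is positive definite if $\bar{a}(\psi) < 1$,
since then $b$ and $A(v, \psi)$ both vanish only for $w = 0$. The standardized
score is $W^S(\theta) = \mathcal{I}(\theta)^{-1/2}S(\theta)$. For a unit vector
$u$, the variable $u^\tsp W^S(\theta)$ is of the form \eqref{eq:form} with
$w = \mathcal{I}(\theta)^{-1/2}u$, and has variance one.

The restricted likelihood \citep{patterson1971recovery} is that of $V^\tsp Y$,
where $p < n$ and the $n - p$ columns of $V$ are an orthonormal basis for the
null space of $X^\tsp$. This is model \eqref{eq:model} without fixed effects and
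with $V^\tsp Z$ in place of $Z$, so Theorems \ref{thm:density} and
\ref{thm:asy_norm} below apply to it. A tilde marks its quantities; for example,
$\tilde{\Sigma}(v) = V^\tsp\Sigma(v)V$.

\section{Approximate distributions} \label{sec:asy_dist}

\subsection{Finite-sample bounds and asymptotic normality}

The standard normal characteristic function solves $f'(t) = -tf(t)$. The first
result says that the characteristic function of \eqref{eq:form} nearly does. All
proofs are given in full in the Supplementary Material, which follows Section
\ref{sec:final}.

\begin{lemma} \label{lem:ode}
  Suppose the random variable in \eqref{eq:form} has variance one and
  $\max_k \vert\lambda_k\vert \leq \delta$. Let
  $\kappa = 1 + \Vert b\Vert^2/2 \leq 3/2$. Then its characteristic function $f$
  satisfies, for a continuous function $\varepsilon$ and all $t \in \mathbb{R}$,
  \begin{equation} \label{eq:ode}
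    f'(t) = -t\{1 - \varepsilon(t)\}f(t), \quad
    \vert\varepsilon(t)\vert \leq
    \frac{\kappa\delta\vert t\vert}{(1 + \delta^2t^2)^{1/2}}.
  \end{equation}
\end{lemma}

Integrating \eqref{eq:ode} bounds the distance to the standard normal density
$\phi$.

\begin{theorem} \label{thm:density}
  Assume \eqref{eq:model} with $\mathcal{I}(\theta)$ invertible. Let
  $u \in \R{p + r}$ be a unit vector and $v$ the last $r$ elements of
  $\mathcal{I}(\theta)^{-1/2}u$. If
  $\Vert A(v, \psi)\Vert \leq a_0\Vert A(v, \psi)\Vert_F$ for some
  $a_0 \in (0, 2^{-1/2})$, then $u^\tsp W^S(\theta)$ has a continuous density
  $g$, and
  \begin{equation} \label{eq:density}
    \sup_{t \in \mathbb{R}} \vert g(t) - \phi(t)\vert \leq
    \kappa\,\frac{2^{1/2}a_0}{\pi(1 - 2a_0^2)},
  \end{equation}
  where $\kappa = 1$ if $\beta$ is known and $\kappa \leq 3/2$ in general.
\end{theorem}

For known $\beta$ and $a_0^2 < 1/8$, the right-hand side of \eqref{eq:density} is
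at most
\[
  \frac{4 \times 2^{1/2}}{3\pi}a_0 < 0.6003\, a_0 < 0.14 \times 4.29\, a_0
  \leq 0.14\left\{4 + \frac{0.29}{(1 - 8a_0^2)^2}\right\}a_0.
\]
Taking $a_0 = a(v, \psi)$ therefore gives Lemma 4 of \citet{ekvall2025uniform},
and taking $a_0 \geq \bar{a}(\psi)$ gives their Lemma 5. No finite bound is
possible at $a_0 = 2^{-1/2}$. With $n = 2$, $p = 0$, $Z = [1, 0]^\tsp$ and
$\Psi = \psi_1$, one unit combination of the standardized score is
$(R_1^2 - R_2^2)/2$. This is a product of two independent standard normal
variables, so its density is unbounded.

Next is the main theorem. It is immediate from Theorem \ref{thm:density}, but we
also prove it directly from Lemma \ref{lem:ode}, which is the shortest route. The
designs, the matrices $H_j$, and the dimensions $p_n$, $q_n$ and $r_n$ may change
arbitrarily with $n$.

\begin{theorem}[\citealp{ekvall2025uniform}] \label{thm:asy_norm}
  For each $n$, assume \eqref{eq:model} with $\psi_n \in \mathbb{P}_n$, and with
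  either known $\beta = 0$ or unknown $\beta_n$ and $X$ of full column rank. If
  $\bar{a}_n(\psi_n) \to 0$, then $u_n^\tsp W_n^S(\theta_n) \to \rN(0, 1)$ in
  distribution for every sequence of unit vectors $u_n \in \R{p_n + r_n}$.
\end{theorem}

What remains is linear algebra, namely to bound $a(v, \psi)$ in particular
models. The following lemma carries such bounds over to the restricted
likelihood.

\begin{lemma} \label{lem:reml}
  If $p < n$, then $\tilde{a}(v, \psi)^{-2} \geq a(v, \psi)^{-2} - 2p$ for all
  $v \in \R{r}$ and $\psi \in \mathbb{P}$.
\end{lemma}

\subsection{Independent clusters}

Suppose there are $m$ clusters with designs $Z_i \in \R{n_i \times q_1}$, so that
$Z = \bdiag(Z_1, \dots, Z_m)$ and $n = \sum_i n_i$. Let $\Psi_1(v)$ be the
symmetric $q_1\times q_1$ matrix whose lower triangle has the elements
$v_{-r} = [v_1, \dots, v_{r-1}]^\tsp$, and let $\Psi(v) = I_m \otimes \Psi_1(v)$.
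Then
\begin{equation} \label{eq:clust}
  \Sigma(v) = \bdiag\{\Sigma_1(v), \dots, \Sigma_m(v)\}, \quad
  \Sigma_i(v) = Z_i\Psi_1(v)Z_i^\tsp + v_r I_{n_i}.
\end{equation}

\begin{theorem} \label{thm:indep}
  Assume \eqref{eq:clust}, that (i) $n/(mq_1) \geq c_1 > 1$, and that (ii) the
  eigenvalues of every $Z_i^\tsp Z_i$ lie in $[c_2^{-1}, c_2]$, where
  $1 < c_2 < \infty$. Let $c_3 = c_2^2\{1 + (c_1 - 1)^{-1/2}\}$. Then, for all
  $v \neq 0$ and $\psi \in \mathbb{P}$,
  \begin{equation} \label{eq:indep}
    a(v, \psi) \leq c_2^2\{m^{-1/2} + (n - mq_1)^{-1/2}\} \leq c_3 m^{-1/2}.
  \end{equation}
  If also (iii) $p/m \leq 1/(4c_3^2)$, then
  $\tilde{a}(v, \psi) \leq 2^{1/2}c_3m^{-1/2}$.
\end{theorem}

The conditions are those of \citet[Theorem 3]{ekvall2025uniform}, whose bounds
are constants times $m^{-1/2}(1 + \Vert\psi_{-r}\Vert/\psi_r)$. The last factor
is unnecessary for the following reason. At least one of the $m$ blocks of
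$A(v, \psi)$ is small relative to the whole matrix. By (ii), any linear
combination of responses in another cluster can be matched, in the cluster with
the small block, by one with the same coefficients on the random effects. The two
variances then differ only through the error term, which is controlled by (i).

Theorems \ref{thm:asy_norm} and \ref{thm:indep}, with Section \ref{sec:boundary},
immediately give the following. It needs neither a growth condition on the
parameters nor a restriction to compact sets.

\begin{corollary}
  Assume \eqref{eq:clust} with $m \to \infty$, $X$ of full column rank, and
  (i)--(ii) for fixed $c_1$ and $c_2$. Then the conclusion of Theorem
  \ref{thm:asy_norm} holds along every sequence of parameters. If also $q_1$ is
  fixed and (iii) holds, then the region based on $\tilde{W}^S$ satisfies
  \eqref{eq:cover}.
\end{corollary}

\subsection{Crossed random effects}

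Suppose there are $r - 1$ factors with $n_1, \dots, n_{r-1}$ levels and one
observation for each combination of levels, so that $n = \prod_j n_j$. Let
$Z^{(j)} \in \R{n \times n_j}$ contain the indicators of the levels of factor
$j$, let $1_n$ be a vector of ones, and suppose
\begin{equation} \label{eq:crossed}
  X = 1_n, \quad
  \Sigma(v) = \sum_{j = 1}^{r - 1} v_j Z^{(j)}Z^{(j)\tsp} + v_r I_n, \quad
  \mathbb{P} = [0, \infty)^{r-1}\times(0, \infty).
\end{equation}
Write $n_{\min} = \min_j n_j$ and $\tilde{n} = n - 1 - \sum_{j < r}(n_j - 1)$.

\begin{theorem} \label{thm:crossed}
  Assume \eqref{eq:crossed} with $r \geq 3$ and $n_{\min} \geq 2$. Then, for all
  $v \neq 0$ and $\psi \in \mathbb{P}$,
  \[
    a(v, \psi)^2 \leq K = \sum_{j = 1}^{r-1}\frac{1}{n_j - 1} +
    \frac{(r - 2)^2}{\tilde{n}}, \qquad
    \tilde{a}(v, \psi)^2 \leq \frac{1}{n_{\min} - 1}.
  \]
\end{theorem}

The first bound is that of \citet[Theorem 4]{ekvall2025uniform}. The second
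implies their bound $\max\{(n_{\min} - 2)^{-1}, (\tilde{n} - 1)^{-1}\}$, stated
for $n_{\min} \geq 3$. As in their paper, it follows that the region based on
$\tilde{W}^S$ satisfies \eqref{eq:cover} when $r$ is fixed and
$n_{\min} \to \infty$.

\section{Final remarks} \label{sec:final}

Apart from calculus and linear algebra, the proofs use only L\'evy's continuity
theorem and Fourier inversion. They rely on normal responses through the explicit
characteristic function, and we do not claim that the constants in
\eqref{eq:density} and \eqref{eq:indep} are optimal.

Theorem \ref{thm:crossed} is limited to balanced designs, but the constant mean
is easily relaxed. By Lemma \ref{lem:reml}, any full-rank $X$ with $2pK < 1$
gives $\tilde{a}(v, \psi)^2 \leq K/(1 - 2pK)$ for all $v \neq 0$ and
$\psi \in \mathbb{P}$.

\section*{Supplementary material}

Throughout, $A = A(v, \psi)$ and $\tilde{A} = \tilde{A}(v, \psi)$.

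\begin{proof}[Proof of Lemma \ref{lem:ode}]
  Put $z_k = (1 - \im\lambda_k t)^{-1}$. Completing the square in the Gaussian
  integral gives the familiar formula \citep[cf.][]{imhof1961}
  \begin{equation} \label{eq:cf}
    f(t) = \prod_{k} z_k^{1/2}\exp(-\im\lambda_k t/2 - b_k^2t^2z_k/2),
  \end{equation}
  with principal square roots. Since $z_k' = \im\lambda_kz_k^2$ and
  $\im\lambda_k t z_k = z_k - 1$,
  \[
    f'(t)/f(t) = -t\sum_k\{\lambda_k^2z_k/2 + b_k^2(z_k + z_k^2)/2\}.
  \]
  Subtracting the last sum from $1 = \sum_k(\lambda_k^2/2 + b_k^2)$ shows that
  the equation in \eqref{eq:ode} holds with
  \[
    \varepsilon(t) = \sum_k(1 - z_k)\{\lambda_k^2/2 + b_k^2(1 + z_k/2)\}.
  \]
  Because $\vert z_k\vert \leq 1$, the moduli of the terms in braces sum to at
  most $\kappa$. Finally,
  $\vert 1 - z_k\vert^2 = \lambda_k^2t^2/(1 + \lambda_k^2t^2) \leq
  \delta^2t^2/(1 + \delta^2t^2)$.
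\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
  Write $u^\tsp W^S(\theta)$ as in \eqref{eq:form}, noting that $b = 0$ if
  $\beta$ is known. Let $\delta = 2^{1/2}a_0 < 1$ and
  $s = \sum_k\lambda_k^2/2 = 1 - \Vert b\Vert^2$, so that
  $\lambda_k^2 \leq s\delta^2 \leq \delta^2$. If $s = 0$ the variable is exactly
  standard normal, so assume $s > 0$. By \eqref{eq:cf}, with $x = \delta^2t^2$,
  \begin{align*}
    -2\delta^2\log\vert f(t)\vert
    &= \frac{\delta^2}{2}\sum_k\log(1 + \lambda_k^2t^2) +
       \sum_k\frac{b_k^2x}{1 + \lambda_k^2t^2} \\
    &\geq \log(1 + sx) + \frac{(1 - s)x}{1 + sx} \geq \log(1 + x).
  \end{align*}
  Both steps use concavity of the logarithm. The first uses
  $\log(1 + csx) \geq c\log(1 + sx)$ with $c = \lambda_k^2/(s\delta^2) \leq 1$,
  and the second uses the tangent line at $1 + sx$. Thus
  $\vert f(t)\vert \leq (1 + \delta^2t^2)^{-1/(2\delta^2)}$. This is integrable
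  since $\delta < 1$, so there is a continuous density $g$.

  By \eqref{eq:ode}, $\{e^{t^2/2}f(t)\}' = te^{t^2/2}\varepsilon(t)f(t)$, and
  hence
  \[
    f(t) - e^{-t^2/2} = \int_0^t \varepsilon(y)f(y)\,y e^{(y^2 - t^2)/2}\,dy.
  \]
  For $y \geq 0$ we have $\int_y^\infty ye^{(y^2 - t^2)/2}\,dt \leq
  \int_y^\infty te^{(y^2 - t^2)/2}\,dt = 1$. Fourier inversion, the symmetry
  $f(-t) = \overline{f(t)}$, and a change in the order of integration now give
  \begin{align*}
    \pi\sup_t\vert g(t) - \phi(t)\vert
    &\leq \int_0^\infty\vert f(t) - e^{-t^2/2}\vert\,dt
     \leq \int_0^\infty\vert\varepsilon(y)f(y)\vert\,dy \\
    &\leq \kappa\delta\int_0^\infty y(1 + \delta^2y^2)^{-(1 + \delta^{-2})/2}\,dy
     = \frac{\kappa\delta}{1 - \delta^2}. \qedhere
  \end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asy_norm}]
  For large $n$, $\bar{a}_n(\psi_n) < 1$, so $u_n^\tsp W^S_n(\theta_n)$ is
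  defined and of the form \eqref{eq:form} with variance one. Then
  $\Vert A\Vert_F^2 \leq 2$, so Lemma \ref{lem:ode} applies with
  $\delta_n = 2^{1/2}\bar{a}_n(\psi_n)$. Solving \eqref{eq:ode},
  \[
    f_n(t) = \exp\left\{-\frac{t^2}{2} + \int_0^t y\,\varepsilon_n(y)\,dy\right\},
    \quad
    \left\vert\int_0^t y\,\varepsilon_n(y)\,dy\right\vert \leq
    \frac{\delta_n\vert t\vert^3}{2} \to 0.
  \]
  L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reml}]
  The matrix $Q = \Sigma^{1/2}V(V^\tsp\Sigma V)^{-1/2}$ has orthonormal columns,
  and $\tilde{A} = Q^\tsp AQ$. In an orthonormal basis extending these columns,
  $\tilde{A}$ is thus obtained from $A$ by deleting $p$ rows and $p$ columns,
  each of length at most $\Vert A\Vert$. Hence
  \[
    \Vert\tilde{A}\Vert \leq \Vert A\Vert, \quad
    \Vert\tilde{A}\Vert_F^2 \geq \Vert A\Vert_F^2 - 2p\Vert A\Vert^2.
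  \]
  If $a(v, \psi)^{-2} - 2p > 1$, then both matrices are non-zero and the claim
  follows by division. Otherwise it holds because $\tilde{a}(v, \psi) \leq 1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
  The matrix $A$ is block-diagonal with blocks
  $A^{(i)} = \Sigma_i(\psi)^{-1/2}\Sigma_i(v)\Sigma_i(\psi)^{-1/2}$. On the null
  space of $Z^\tsp$, which has dimension $n - mq_1 \geq (c_1 - 1)m$, it is
  multiplication by $v_r/\psi_r$. It is non-zero, since $A = 0$ would force
  $v_r = 0$ and then, by (ii), $\Psi_1(v) = 0$. If $A^{(k)}$ is a block of
  smallest spectral norm, then
  \begin{equation} \label{eq:two}
    \Vert A^{(k)}\Vert \leq m^{-1/2}\Vert A\Vert_F, \quad
    \vert v_r\vert/\psi_r \leq (n - mq_1)^{-1/2}\Vert A\Vert_F.
  \end{equation}

  Choose a cluster $i$ and $x \in \R{n_i}$ with $x^\tsp\Sigma_i(\psi)x = 1$ and
  $\vert x^\tsp\Sigma_i(v)x\vert = \Vert A\Vert$. Put
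  $y = Z_k(Z_k^\tsp Z_k)^{-1}Z_i^\tsp x$ and
  $d = \Vert y\Vert^2 - \Vert x\Vert^2$. Since $Z_k^\tsp y = Z_i^\tsp x$,
  \[
    y^\tsp\Sigma_k(\psi)y = 1 + \psi_r d, \quad
    y^\tsp\Sigma_k(v)y = x^\tsp\Sigma_i(v)x + v_r d.
  \]
  By (ii), $\Vert y\Vert^2 \leq c_2^2\Vert x\Vert^2$, and
  $\psi_r\Vert x\Vert^2 \leq 1$ because $\Psi_1(\psi)$ is positive semi-definite.
  Thus $-1 \leq \psi_r d \leq c_2^2 - 1$, and
  \[
    \Vert A\Vert \leq \Vert A^{(k)}\Vert(1 + \psi_r d) + \vert v_r d\vert
    \leq c_2^2(\Vert A^{(k)}\Vert + \vert v_r\vert/\psi_r).
  \]
  Inserting \eqref{eq:two} proves \eqref{eq:indep}. Under (iii), Lemma
  \ref{lem:reml} gives
  $\tilde{a}(v, \psi)^{-2} \geq m/c_3^2 - 2p \geq m/(2c_3^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crossed}]
  We use the usual analysis of variance decomposition. Let $M_0$ be the span of
  $1_n$. For $1 \leq j < r$, let $M_j$ consist of the vectors that depend only on
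  the level of factor $j$ and sum to zero. These spaces are mutually orthogonal
  because every combination of levels occurs once. Let $M_r$ be the orthogonal
  complement of their sum. The dimensions are $d_j = n_j - 1$ for $1 \leq j < r$,
  and $d_r = \tilde{n}$. Expanding $n = \prod_{j < r}(1 + d_j)$ shows
  $d_r \geq d_1d_2 \geq n_{\min} - 1$.

  The matrix $Z^{(j)}Z^{(j)\tsp}$ is $n/n_j$ times the projection onto
  $M_0 \oplus M_j$. Thus $\Sigma(v)$ acts on each $M_j$ as a scalar
  $\sigma_j(v)$, where
  \[
    \sigma_j(v) = v_r + \frac{n}{n_j}v_j \quad (1 \leq j < r), \qquad
    \sigma_r(v) = v_r, \qquad
    \sigma_0 = \sum_{j = 1}^{r-1}\sigma_j - (r - 2)\sigma_r.
  \]
  Consequently $A$ acts on $M_j$ as $\mu_j = \sigma_j(v)/\sigma_j(\psi)$, and
  $\mu_1, \dots, \mu_r$ are not all zero when $v \neq 0$. Since
  $0 < \sigma_j(\psi) \leq \sigma_0(\psi)$, the formula for $\sigma_0$ gives
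  $\vert\mu_0\vert \leq \sum_{j = 1}^{r-1}\vert\mu_j\vert + (r - 2)\vert\mu_r\vert$.
  As $r \geq 3$, the same sum bounds every other $\vert\mu_j\vert$. By the
  Cauchy--Schwarz inequality,
  \[
    \Vert A\Vert^2 \leq
    \left\{\sum_{j = 1}^{r-1}\vert\mu_j\vert + (r - 2)\vert\mu_r\vert\right\}^2
    \leq K\sum_{j = 1}^r d_j\mu_j^2 \leq K\Vert A\Vert_F^2.
  \]

  The columns of $V$ span $M_1 \oplus \cdots \oplus M_r$, so $\tilde{A}$ has the
  eigenvalues $\mu_1, \dots, \mu_r$, repeated $d_1, \dots, d_r$ times. Each of
  these counts is at least $n_{\min} - 1$, and hence
  $\Vert\tilde{A}\Vert_F^2 \geq (n_{\min} - 1)\Vert\tilde{A}\Vert^2 > 0$.
\end{proof}

\end{document}
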